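# Divisibility Decides How Much Staleness ParaBlock Tolerates

Claude

*Autonomous unpublished manuscript*

## Abstract

ParaBlock hides communication in federated block coordinate descent. Each client continues from its own block update and exchanges it for the global average $\tau$ rounds later. We determine how the largest stable learning rate depends on the order of the $B$ blocks. For $L$-smooth quadratics with condition number $\kappa$ and one local step, there are three cases. Under random sampling, every learning rate below $1/L$ is stable at every staleness. Under the cyclic order, the threshold is exactly $1/L$ if $B$ divides $\tau$. If it does not, the threshold is, up to a factor $O(\log^2 B)$,

$$\frac1L\min\Big\{\frac1{\sqrt m},\ \frac1{\sqrt\kappa}+\frac m\kappa\Big\},\qquad m=\lceil\tau/B\rceil ,$$

which first rises and then falls with the staleness. With two or more local steps, neither schedule has a learning rate that is safe for all $\kappa$. We give a modification that sends no extra data and admits every local learning rate below $1/L$, even for non-convex losses.

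## 1 Introduction

Federated block coordinate descent (BCD) trains and transmits one block of a model per round. ParaBlock (Wang et al., 2026) runs these two tasks concurrently. A client provisionally applies its own update, proceeds to another block, and corrects the earlier block when the average arrives. Wang et al. prove convergence for one round of staleness under uniformly bounded heterogeneity. Their ablations vary the block schedule and the staleness separately, and their theorem does not distinguish between schedules.

The two choices interact, however. Together they decide whether a correction lands on the block currently being trained. We therefore ask: *does the staleness that ParaBlock tolerates depend on the block schedule?*

Delayed gradient descent suggests a learning rate of order $1/(L\tau)$. We find that the threshold follows different laws, and that one extra round of staleness can change it by an unbounded factor in either direction. Our contributions are as follows.

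- We determine the critical learning rate on quadratics under both schedules, with no bound on heterogeneity. It is exactly $1/L$ for the cyclic order with $B\mid\tau$, and it lies between $1/L$ and $(1+B/\tau)/L$ for random sampling. In the remaining cyclic cases it is not monotone in $\tau$.
- We show that ParaBlock has a stable learning rate independent of $\kappa$ only in the first two cases, and only with one local step. In particular, sequential ParaBlock with its original one-round staleness can diverge at any prescribed learning rate, on two convex quadratics with the same minimizer.
- We remove these instabilities by rounding $\tau$ up to a multiple of $B$ and spreading each correction over the local steps. We analyze this method for stochastic non-convex losses and identify the objective it minimizes.

## 2 Related Works

**Overlapping communication and computation.** The exchange of a local update for a delayed average appears for full models in CoCoD-SGD (Shen et al., 2019) and Delayed Gradient Averaging (Zhu et al., 2021). The former's guarantee needs a learning rate inversely proportional to the number of overlapped steps. The latter assumes bounded gradients, which excludes strongly convex losses. LOSCAR-SGD (Maziane et al., 2026) adds sparse averaging and is analyzed under both restrictions, for homogeneous data. Kale et al. (2025) study eager updates empirically, and LACCO (Kopyshevskiy et al., 2026) avoids staleness with two parameter states. Wang and Tan (2026) develop a hierarchical relative of ParaBlock. To our knowledge, the effect of the block schedule on stability has not been studied in this line of work.

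**Learning rates under delay.** Delayed gradient descent uses steps of order $1/(L\tau)$ (Arjevani et al., 2020; Stich and Karimireddy, 2020). Asynchronous coordinate descent retains linear speedup for delays up to about the square root of the number of coordinates (Cheung et al., 2018). Delay-independent steps are known for other algorithms that exchange models, on convex problems (Mishchenko et al., 2018; Wu et al., 2023).

**Fixed points and divergence.** Local methods with constant steps generally solve a surrogate problem (Pathak and Wainwright, 2020; Charles and Konečný, 2020). The surrogate arising here is the personalized objective of Hanzely and Richtárik (2020) and Dinh et al. (2020). Zhang et al. (2020) make FedAvg diverge using a concave client loss. All losses in our counterexamples are strongly convex.

**Proof techniques.** Assigning energy to messages in transit is an idea from passivity-based control (Anderson and Spong, 1989). We combine it with virtual iterates (Mania et al., 2017). Our covariance identity is inspired by Burke's theorem for queues and its Brownian version (Burke, 1956; O'Connell and Yor, 2001). Lemma B.2 uses the Rademacher–Menshov dyadic argument, familiar from triangular truncation (Kwapień and Pełczyński, 1970).

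## 3 Preliminaries and Motivations

Let $f=\frac1N\sum_{i=1}^N f_i$, and split the coordinates into $B\ge2$ blocks numbered $0,\dots,B-1$. The *cyclic* schedule is $b_t=t\bmod B$. The *random* schedule draws the $b_t$ independently and uniformly.

**ParaBlock with staleness $\tau$.** All clients start at $\theta_0$. In round $t$, client $i$ takes $K$ gradient steps of size $\eta_l$ on block $b_t$, starting from $\theta_t^i$. Let $\Delta_t^i$ be its displacement, padded with zeros, and let $\Delta_t$ be the average over clients. Then

$$\theta_{t+1}^i=\theta_t^i+\eta\Delta_t^i+\eta(\Delta_{t-\tau}-\Delta_{t-\tau}^i).$$

Updates with negative indices are zero, and we take $\eta\ge1$. The case $\tau=1$ is the recursion analyzed by Wang et al. (2026), and $\tau=0$ is synchronous federated BCD. Unless stated otherwise, $\tau\ge1$. The global model $\theta_t=\theta_0+\eta\sum_{s<t}\Delta_s$ is the average of the local models.

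**Stacked form.** Write $X=(\theta^1,\dots,\theta^N)$, with the inner product normalized so that $\|X\|^2=\frac1N\sum_i\|\theta^i\|^2$. The function $F(X)=\frac1N\sum_i f_i(\theta^i)$ has gradient $G(X)=(\nabla f_i(\theta^i))_i$.

Let $\Pi$ replace each client's vector by the average, let $Q=I-\Pi$, and let $P_b$ project onto block $b$. These orthogonal projections commute. With $\gamma=\eta\eta_lK$ and $U_t=-(\Delta_t^i)_i/(\eta_lK)$,

$$X_{t+1}=X_t-\gamma(U_t-QU_{t-\tau}),\qquad QX_t=-\gamma\sum_{j=1}^{\tau}QU_{t-j}.\tag{1}$$

For $K=1$ and exact gradients, $U_t=P_{b_t}G(X_t)$, so only $\gamma$ matters. We also use the personalized objective

$$\Psi_\lambda(X)=F(X)+\frac{\|QX\|^2}{2\lambda}.$$

For strongly convex losses, $X^\lambda$ denotes its minimizer, $\theta^*$ minimizes $f$, and $X^*=(\theta^*,\dots,\theta^*)$. If the clients share a minimizer, then $X^\lambda=X^*$ for every $\lambda$.

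**Why the schedule matters.** Take $K=1$ and suppose $b_t=b_{t-\tau}$. The direction $D_t=U_t-QU_{t-\tau}$ then lies in the active block, so

$$2\langle G(X_t),D_t\rangle=\|\Pi U_t\|^2+\|D_t\|^2+\big(\|QU_t\|^2-\|QU_{t-\tau}\|^2\big).$$

The last term has nonnegative partial sums, however large $\tau$ is. When the correction lands on another block, this identity fails.

## 4 Aligned ParaBlock: A Variant with Spread Corrections

The following method preserves this structure at every local step.

> **Algorithm 1 (Aligned ParaBlock).** Use the cyclic schedule and $\tau=mB$. In round $t$, client $i$ does the following.
>
> 1. Set $\theta_{t,0}^i=\theta_t^i$.
> 2. For $k=0,\dots,K-1$, compute a stochastic gradient $\mathbf g_{t,k}^i$ at $\theta_{t,k}^i$ and set
> $$\theta_{t,k+1}^i=\theta_{t,k}^i-\eta_lP_{b_t}\mathbf g_{t,k}^i+\tfrac1K(\Delta_{t-\tau}-\Delta_{t-\tau}^i).$$
> 3. Set $\theta_{t+1}^i=\theta_{t,K}^i$ and send $\Delta_t^i=-\eta_l\sum_kP_{b_t}\mathbf g_{t,k}^i$.

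Here $\eta=1$, and (1) still holds. For $K=1$, Algorithm 1 is exactly cyclic ParaBlock with $B\mid\tau$. For $K\ge2$, it needs the delayed average at the first local step of round $t$, which is less than one round earlier than ParaBlock needs it. The messages have the same size and frequency.

## 5 Theoretical Analysis

We first state the stability thresholds and then the convergence guarantees behind them. All proofs are in Appendix A.

**Assumption 5.1 (Smoothness).** Each $f_i$ is bounded below and has an $L$-Lipschitz gradient. We write $\mathcal F=f(\theta_0)-\frac1N\sum_i\inf f_i$.

**Assumption 5.2 (Gradient noise).** Given the past, the stochastic gradients are unbiased, independent across clients, and have variance at most $\sigma^2$.

Gradients are exact except in Theorem 5.6 and Corollary 5.7.

**Definition 5.3 (Critical learning rate).** Fix a schedule, $B,\tau,L,\kappa$, and $K=1$. Call $\gamma$ *stable* if

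$$\sup_T\frac1T\sum_{t<T}\mathbb E\|X_t\|^2<\infty$$

for all $N$, all block dimensions, all $\theta_0$, and all quadratic losses with $(L/\kappa)I\preceq\nabla^2f_i\preceq LI$. Let $\gamma^*$ be the infimum of the positive learning rates that are not stable.

Throughout, put

$$m=\lceil\tau/B\rceil,\qquad \ell=\lceil\log_2B\rceil,\qquad \Gamma=\min\{m^{-1/2},\ \kappa^{-1/2}+m/\kappa\}.$$

**Theorem 5.4 (Stability thresholds).** *There is an absolute constant $C_0$ such that the following hold for all $B\ge2$, $\tau\ge1$ and $\kappa\ge42$.*

1. *For the cyclic schedule with $B\mid\tau$, $\;L\gamma^*=1$.*
2. *For the random schedule, $\;1\le L\gamma^*\le\min\{2,\,1+B/\tau\}$.*
3. *For the cyclic schedule with $B\nmid\tau$, $\;10^{-4}\,\Gamma/\ell^2\le L\gamma^*\le C_0\Gamma$.*

**Remark 5.5.** For fixed $B$, the third case has three regimes.

| Staleness in sweeps | Order of $L\gamma^*$ |
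|---|---|
| $m\le\kappa^{1/2}$ | $\kappa^{-1/2}$ |
| $\kappa^{1/2}\le m\le\kappa^{2/3}$ | $m/\kappa$ |
| $m\ge\kappa^{2/3}$ | $m^{-1/2}$ |

Two instabilities compete. One is a slow drift along a nearly flat direction, which staleness suppresses. The other is an oscillation with period close to $\tau$, which staleness promotes.

**Theorem 5.6 (Aligned order).** *Under Assumptions 5.1 and 5.2, run Algorithm 1 with $\delta:=1-\eta_lL>0$. For all $m$, $K$ and $T$,*

$$\frac1{TK}\sum_{t<T}\sum_{k<K}\mathbb E\Big\|\frac1N\sum_i\nabla_{b_t}f_i(\theta_{t,k}^i)\Big\|^2\le\frac{2\mathcal F}{\eta_lTK}+\frac{\eta_lL\sigma^2}N+\frac{2\eta_l^2L^2\tau K\sigma^2}\delta.\tag{2}$$

*If $\sigma=0$, then with $\lambda=\gamma m$,*

$$\sum_{t\ge\tau}\|\nabla\Psi_\lambda(X_t)\|^2\le\frac{4B\mathcal F}\gamma\Big(1+\frac{2B\lambda^2L^2}\delta\Big).\tag{3}$$

*In particular, $X_t\to X^\lambda$ when $\sigma=0$ and the losses are strongly convex.*

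**Corollary 5.7.** *Let $S=TK$, and let $\eta_l$ be the smallest of $1/(2L)$, $\sqrt{N\mathcal F/(L\sigma^2S)}$ and $(\mathcal F/(L^2\sigma^2\tau KS))^{1/3}$. Then (2) is*

$$O\Big(\frac{L\mathcal F}S+\sigma\sqrt{\frac{L\mathcal F}{NS}}+(\tau K)^{1/3}\Big(\frac{L\mathcal F\sigma}S\Big)^{2/3}\Big).$$

**Theorem 5.8 (Random order).** *Let the losses be $\mu$-strongly convex, $L$-smooth quadratics. Run ParaBlock with the random schedule, $K=1$ and $\gamma<1/L$. Then $\sup_t\mathbb E\|X_t\|^2<\infty$ and $\mathbb EX_t\to X^{\gamma\tau/B}$. If the clients share a minimizer, then $\mathbb E\|X_t-X^*\|^2\to0$ geometrically, and every unit vector $v$ satisfies*

$$\sum_{t\ge0}\mathbb E\langle v,\theta_t-\theta^*\rangle^2\le\frac{B\|\theta_0-\theta^*\|^2}{\gamma\mu}.\tag{4}$$

**Remark 5.9.** The bound (4) does not contain $\tau$. It is also within a factor of two of the synchronous worst case. Indeed, take $f_i=\frac\mu2\|\theta\|^2$, with $\theta_0$ in one block and $v$ parallel to it. The sum then equals $B\|\theta_0\|^2/(\gamma\mu(2-\gamma\mu))$.

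**Theorem 5.10 (Cyclic order, any staleness).** *Let the losses be $L$-smooth and $(L/\kappa)$-strongly convex, and let $\zeta=\|G(X^*)\|$. For any $K\ge1$, cyclic ParaBlock with $\gamma L\le10^{-4}\Gamma/\ell^2$ satisfies*

$$\sum_{t<T}\|X_t-X^{\gamma m}\|^2\le C(1+\zeta^2T),$$

*where $C$ does not depend on $T$. If the clients share a minimizer, then $X_t\to X^*$.*

**Theorem 5.11 (Divergence at every learning rate).** *Fix $L,\eta_l>0$ and $\eta\ge1$. Suppose that either*

- *$K=1$, the schedule is cyclic, and $B\nmid\tau$; or*
- *$K\ge2$, the schedule is cyclic or random, and $\tau\ge0$.*

*Then there are two strongly convex, $L$-smooth quadratic losses with common minimizer $0$, and an initial point, for which ParaBlock has $\limsup_t\|\mathbb E\theta_t\|^{1/t}>1$.*

**Remark 5.12.** This divergence is caused by the blocks. With a single block, $\tau=0$, $\eta=1$ and $\eta_l\le1/L$, a round averages the contractions $(I-\eta_l\nabla^2f_i)^K$. Theorem 5.11 is consistent with Wang et al. (2026), whose uniform heterogeneity bound forces quadratic losses to have equal Hessians.

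**Remark 5.13.** Stability does not remove bias. The gradients in (2) are evaluated at the local models. When the clients' minimizers differ, increasing $\gamma\tau/B$ makes the limit more personalized.

## 6 Conclusion

The block schedule and the staleness of ParaBlock have to be chosen together. With one local step, random sampling and the aligned cyclic order are stable below $1/L$, however large the staleness. Every other cyclic configuration has a threshold that vanishes with the condition number. Aligning and spreading the corrections restores the range $\eta_l<1/L$ for any number of local steps. We leave open the $\log^2B$ gap in Theorem 5.4 and whether Theorem 5.8 extends beyond quadratics.

## Appendix A Theoretical Analysis

Auxiliary symbols are local to each subsection, except that A.5 continues A.4. In the counterexamples, each block that is not mentioned holds one coordinate with loss $Lx^2/2$, started at zero.

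### A.1 Proof of Theorem 5.6

Define

$$V_{t,k}=P_{b_t}G(X_{t,k}),\qquad \bar V_t=\frac1K\sum_kV_{t,k},\qquad D_{t,k}=V_{t,k}-Q\bar V_{t-\tau}.$$

Let $\varepsilon_{t,k}$ be the stacked noise in the active block and $\bar\varepsilon_t$ its average over $k$. Quantities with negative round indices are zero. Algorithm 1 reads

$$X_{t,k+1}=X_{t,k}-\eta_l(D_{t,k}+\varepsilon_{t,k}-Q\bar\varepsilon_{t-\tau}).$$

Define virtual iterates by $Y_{0,0}=X_0$, $Y_{t+1,0}=Y_{t,K}$ and

$$Y_{t,k+1}=Y_{t,k}-\eta_l(D_{t,k}+\Pi\varepsilon_{t,k}).$$

Subtracting the two recursions gives

$$Y_{t,k}-X_{t,k}=\eta_lQ\Big(\sum_{j<k}\varepsilon_{t,j}+K\sum_{s=t-\tau+1}^{t-1}\bar\varepsilon_s+(K-k)\bar\varepsilon_{t-\tau}\Big).$$

The individual noise terms are martingale differences. Their weights lie in $[0,1]$ and sum to at most $\tau K$. Hence $\mathbb E\|Y_{t,k}-X_{t,k}\|^2\le\eta_l^2\tau K\sigma^2$.

We drop the indices $(t,k)$. Since $b_{t-\tau}=b_t$, the vector $D$ lies in block $b_t$, and

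$$2\langle G(X),D\rangle=\|V\|^2-\|Q\bar V_{t-\tau}\|^2+\|D\|^2.$$

Also $|\langle G(Y)-G(X),D\rangle|\le\frac\delta4\|D\|^2+\frac{L^2}\delta\|Y-X\|^2$. The descent lemma for $F$ therefore gives

$$\mathbb E[F(Y_{t,k+1})-F(Y_{t,k})]\le-\frac{\eta_l}2\,\mathbb E\Big[\|V\|^2-\|Q\bar V_{t-\tau}\|^2+\frac\delta2\|D\|^2\Big]+\frac{L\eta_l^2\sigma^2}{2N}+\frac{\eta_l^3L^2\tau K\sigma^2}\delta.$$

By Jensen's inequality, $K\|Q\bar V_s\|^2\le\sum_k\|QV_{s,k}\|^2$. Summing over $t<T$ and $k<K$ shows that the right side of (2) bounds

$$\frac1{TK}\sum_{t,k}\mathbb E\Big[\|\Pi V_{t,k}\|^2+\frac\delta2\|D_{t,k}\|^2\Big].\tag{5}$$

This proves (2), and Corollary 5.7 follows by substitution.

Now let $\sigma=0$ and $t\ge\tau$. Let $\sum'$ range over the local steps $(s,k)$ with $t-\tau\le s<t$. Each block occurs in exactly $mK$ of them. By (1),

$$\nabla\Psi_\lambda(X_t)=\frac1{mK}{\sum}'\Big[P_{b_s}\big(G(X_t)-G(X_{s,k})\big)+\Pi V_{s,k}\Big].$$

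Vectors $z_{s,k}$ supported in block $b_s$ satisfy $\|\sum'z_{s,k}\|^2\le mK\sum'\|z_{s,k}\|^2$. Apply this to the display and to each difference $X_t-X_{s,k}$. The result is

$$\|\nabla\Psi_\lambda(X_t)\|^2\le\frac2{mK}{\sum}'\Big[\|\Pi V_{s,k}\|^2+B\lambda^2L^2\|D_{s,k}\|^2\Big].$$

Each local step belongs to at most $\tau$ windows. Summing over $t$ and using the bound on (5) proves (3). ∎

### A.2 Proof of Theorem 5.8

Let $p=1/B$, let $H=\operatorname{diag}(\nabla^2f_i)$, and let $H_D=\sum_bP_bHP_b$. We use the state $Z=(X,W_1,\dots,W_\tau)$, where $W_j=\gamma QU_{t-j}\in\operatorname{ran}Q$. The linear part of a round on block $b$ is

$$A_bZ=(X-V+W_\tau,\ QV,\ W_1,\dots,W_{\tau-1}),\qquad V=\gamma P_bHX.$$

Put $\Phi_t=A_{b_{t-1}}\cdots A_{b_0}$ and $\mathcal T(M)=\mathbb E_b[A_bMA_b^\top]$. Define

$$JV=(-V,QV,0,\dots,0),\qquad \Lambda=\operatorname{diag}(H^{-1},\gamma pI,\dots,\gamma pI),\qquad \Sigma=\gamma p(I+\Pi-\gamma H_D).$$

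We claim that, for every $\gamma$ and $\tau$,

$$\mathcal T(\Lambda)=\Lambda-J\Sigma J^\top.\tag{6}$$

Since $\mathbb EP_b=pI$, the blocks of $\mathcal T(\Lambda)$ involving $X$ and $W_1$ are

$$\begin{aligned}
(X,X):&\quad H^{-1}-2\gamma pI+\gamma^2pH_D+\gamma pQ=H^{-1}-\Sigma,\\
(X,W_1):&\quad (\gamma pI-\gamma^2pH_D)Q=\Sigma Q,\\
(W_1,W_1):&\quad \gamma^2pQH_DQ=\gamma pQ-Q\Sigma Q.
\end{aligned}$$

The other diagonal blocks are shifted copies of $\gamma pI$, and the other off-diagonal blocks vanish. This proves (6).

For $\gamma L<1$ we have $\Sigma\succeq\gamma p((1-\gamma L)I+\Pi)\succ0$. The map $\mathcal T$ preserves positive semidefiniteness, so iterating (6) gives $\sum_t\mathcal T^t(J\Sigma J^\top)\preceq\Lambda$. By the Cauchy–Schwarz inequality, for all $V$ and $Z'$,

$$\sum_{t\ge0}\mathbb E\langle Z',\Phi_tJV\rangle^2\le\langle V,\Sigma^{-1}V\rangle\,\langle Z',\Lambda Z'\rangle.\tag{7}$$

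Lemma B.1 now shows that $\mathbb E\|\Phi_tJV\|^2$ decays geometrically for every $V$.

Measure $X$ from $X_0$. The full recursion is then

$$Z_0=0,\qquad Z_{t+1}=A_{b_t}Z_t+\gamma JP_{b_t}G(X_0).$$

Each forcing term lies in $\operatorname{ran}J$ and is independent of the later blocks. Its contribution therefore decays geometrically in $L^2$. Hence $Z_t$ is bounded in $L^2$, and the series $\mathbb EZ_t=\gamma p\sum_{s<t}\mathbb E[\Phi_s]JG(X_0)$ converges. By (1), the limit $\bar X$ of $\mathbb EX_t$ satisfies $\Pi G(\bar X)=0$ and $Q\bar X=-\gamma\tau p\,QG(\bar X)$. These equations say that $\nabla\Psi_{\gamma\tau/B}(\bar X)=0$.

If the clients share a minimizer, measure $X$ from $X^*$ instead. Then $Z_t=\Phi_tJV$ with $V=X^*-X_0\in\operatorname{ran}\Pi$, which gives geometric convergence. The lower bound on $\Sigma$ gives $\langle V,\Sigma^{-1}V\rangle\le\|V\|^2/(\gamma p)$. Taking $Z'=((v,\dots,v),0,\dots,0)$ in (7) proves (4). ∎

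### A.3 Proof of Theorem 5.10

Let $g=\gamma L$ and $\lambda=\gamma m$. We compare the iterates with a sequence that moves once per sweep:

$$u_n=\sum_{b<B}U_{nB+b},\qquad d_n=u_n-Qu_{n-m},\qquad y_{n+1}=y_n-\gamma d_n,\qquad e_n=u_n-G(y_n).$$

Here $y_n=X_0$ for $n\le0$. Fix a horizon $S$ and write $\|u\|_S^2=\sum_{0\le n<S}\|u_n\|^2$. The letter $C$ denotes constants independent of $S$.

**The error is small relative to the updates.** Decompose

$$e_n=\sum_b\big[U_{nB+b}-P_bG(X_{nB+b})\big]+\sum_bP_b\big[G(X_{nB+b})-G(X_{nB})\big]+\big[G(X_{nB})-G(y_n)\big].$$

Gradient descent with step at most $1/L$ on a convex $L$-smooth function does not increase the gradient norm. Thus $\|U_t-P_{b_t}G(X_t)\|\le\frac g2\|P_{b_t}G(X_t)\|$. Since $g\le1$, this implies $\|U_t-P_{b_t}G(X_t)\|\le g\|U_t\|$, and the first term has norm at most $g\|u_n\|$.

Any $B$ consecutive updates are orthogonal. So Lemma B.2 applies to the second term with

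$$R=\gamma\|u_n\|+\gamma\Big(\sum_{b<B}\|U_{nB+b-\tau}\|^2\Big)^{1/2}.$$

Finally, $X_{nB}-y_n=\gamma Q\sum_{(n-m)B\le s<nB-\tau}U_s$, so the third term has norm at most $g\|u_{n-m}\|$. Together,

$$\|e\|_S\le(2+2\ell)g\|u\|_S\le4g\ell\|u\|_S.\tag{8}$$

**The updates are controlled by the error.** The descent lemma gives

$$F(y_{n+1})\le F(y_n)-\gamma\langle u_n-e_n,d_n\rangle+\tfrac{\gamma g}2\|d_n\|^2.$$

The identity $2\langle u_n,d_n\rangle=\|u_n\|^2-\|Qu_{n-m}\|^2+\|d_n\|^2$ yields $2\sum_{n<S}\langle u_n,d_n\rangle\ge\|d\|_S^2$. Since $g\le1/2$, we obtain $\|d\|_S^2\le4\mathcal F/\gamma+4\|e\|_S\|d\|_S$, and hence

$$\|d\|_S\le4\|e\|_S+C.$$

Next, $\Pi G(y_n)=\Pi(d_n-e_n)$ and $Qy_n=-\gamma\sum_{j=1}^mQu_{n-j}$. The second identity gives

$$Q\nabla\Psi_\lambda(y_n)=\frac1m\sum_{j=1}^mQ\big[G(y_n)-G(y_{n-j})-e_{n-j}\big].$$

The norm $\|\cdot\|_S$ of the right side is at most $gm\|d\|_S+\|e\|_S+C$. Therefore

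$$\|\Pi G(y)\|_S\le5\|e\|_S+C,\qquad \|\nabla\Psi_\lambda(y)\|_S\le(6+4gm)\|e\|_S+C.\tag{9}$$

Let $\nu=\sqrt{\kappa/\max\{1,gm\}}$. Lemma B.3 and $u_n=G(y_n)+e_n$ now give

$$\|u\|_S\le\zeta\sqrt S+(13+5\nu+8gm)\|e\|_S+C.\tag{10}$$

**Combining the estimates.** Put $c=10^{-4}$. The hypothesis implies $g\ell\le c$ and $g^2\ell m\le c^2$. It also implies $g\ell^2\le2c\max\{\kappa^{-1/2},m/\kappa\}$, so

$$g\ell\nu=\ell\min\{g\sqrt\kappa,\ \sqrt{g\kappa/m}\}\le\sqrt{2c}.$$

Hence $4g\ell(13+5\nu+8gm)<1/2$. By (8) and (10), $\|u\|_S\le2\zeta\sqrt S+C$.

By (8), (9) and the strong convexity of $\Psi_\lambda$, we get $\|y-X^\lambda\|_S\le C(1+\zeta\sqrt S)$. The theorem follows because

$$\|X_{nB+b}-y_n\|\le\gamma(\|u_n\|+\|u_{n-m}\|+\|u_{n-m+1}\|).\qquad∎$$

### A.4 A Family of Unstable Instances

Let $K=1$, let the schedule be cyclic, and let $B\nmid\tau$. Here $a,b,c$ denote complex model coordinates, each identified with two real ones. Block $0$ holds $(a,c)$ and block $1$ holds $b$. For parameters $g>0$, $0<\rho\le1$ and $\epsilon$, define

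$$\gamma\varphi(a,b,c)=\frac g2\Big(|a-b+c|^2+|c-\epsilon a|^2+\rho|a|^2\Big),\qquad f_{1,2}=\varphi(a,b,\pm c).$$

We use either a real $\epsilon$ with $|\epsilon|\le1/2$, or $\epsilon=-i$. The map $(a,b,c)\mapsto(a-b+c,\ c-\epsilon a,\ a)$ has squared Frobenius norm $5+|\epsilon|^2\le6$. Its inverse has squared Frobenius norm $4+|\epsilon|^2+|1+\epsilon|^2\le7$. Thus

$$(g\rho/7)I\preceq\gamma\nabla^2f_i\preceq6gI.\tag{11}$$

Start at $(a_0,b_0,0)$. By symmetry, the clients always hold $(a,b,\pm c)$ and the global model is $(a,b,0)$. Updates of $a$ and $b$ need no correction. Each update of $c$ is undone after $\tau$ rounds.

Let $a_n,b_n,c_n$ be the values at the start of sweep $n$, and let $-q_n$ be that sweep's update of $c$. Since $B\nmid\tau$, block $0$ is trained at $c_n=-\sum_{j=1}^{m-1}q_{n-j}$, and block $1$ is trained at $c_n-q_n$. With $w_n=a_n-b_n+c_n$ and $v_n=c_n-\epsilon a_n$,

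$$\begin{aligned}
a_{n+1}&=a_n-g(w_n-\bar\epsilon v_n+\rho a_n),\\
b_{n+1}&=b_n+g(w_n+a_{n+1}-a_n-q_n),\\
q_n&=g(w_n+v_n).
\end{aligned}\tag{12}$$

Write $\hat a=\sum_{n\ge0}a_nz^{-n}$, and similarly for the other sequences. Put $x=(z-1)/g$, $s=\sum_{j=1}^{m-1}z^{-j}$ and $r=x+|\epsilon|^2+\rho$. Substituting $\hat b=\hat a-\hat w-s\hat q$ gives

$$\underbrace{\begin{pmatrix}gr&g&g\bar\epsilon s\\ gx(1-g)&-g(1+x)&g(1-xs)\\ g\epsilon&-g&1+gs\end{pmatrix}}_{\mathcal M(z)}\begin{pmatrix}\hat a\\ \hat w\\ \hat q\end{pmatrix}=z\begin{pmatrix}a_0\\ b_0-ga_0\\ 0\end{pmatrix}.$$

Expansion along the last column gives $\chi(z):=-g^{-2}\det\mathcal M(z)=\alpha+gs\beta$, where

$$\begin{aligned}
\alpha&=r(1+x-g)+x(1-g)-g\epsilon,\\
\beta&=(x+\rho)(1+x)+x(r+\epsilon)+x(1-g)(1+\bar\epsilon).
\end{aligned}$$

**A root outside the unit disk forces divergence.** Let $\chi(z_0)=0$ with $|z_0|>1$. Suppose that $\limsup_n(|a_n|+|b_n|)^{1/n}<|z_0|$ for every $(a_0,b_0)$. As $\epsilon\ne1$, the first line of (12) expresses $c_n$ linearly in $a_n,a_{n+1},b_n$. So $w_n$ and $q_n$ obey the same growth bound, and all the series converge at $z_0$.

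The range of $\mathcal M(z_0)$ then contains the first two coordinate vectors. Its third row is nonzero, so it is invertible, a contradiction. Hence the global model grows exponentially along a subsequence for some initial point.

**The slow instability.** Take $g\le1/3$ and $\epsilon=g/2$. Then $\chi$ is real on $[1,\infty)$ and tends to $+\infty$. Moreover,

$$\chi(1)=(\epsilon^2+\rho)(1-g)-g\epsilon+g(m-1)\rho\le\rho(1+gm)-g^2/4.$$

There is therefore a real root $z_0>1$ whenever

$$g^2>4\rho(1+gm).\tag{13}$$

**The oscillatory instability.** Take $\epsilon=-i$ and $\rho=1$. Then

$$\alpha=2+4x+x^2-g(2-i+2x),\qquad \beta=1+5x+2x^2-gx(1+i).$$

For $m\ge2$, put $h=(m-1)^{-1/2}$, $g=8h$ and $z=e^{\omega h^2}$. Since $gs=(1-e^{-\omega})/x$, we obtain a root of $\chi$ by solving

$$\omega=2\pi i-\log(1+x\alpha/\beta),\qquad x=\frac{e^{\omega h^2}-1}{8h}=\frac{\omega h}8+O(h^3).$$

The right side is analytic near $(\omega,h)=(2\pi i,0)$ and is constant in $\omega$ at $h=0$. The implicit function theorem gives a solution $\omega=2\pi i+O(h)$. Expanding,

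$$\log(1+x\alpha/\beta)=2x-8x^2-(2-i)gx+O(h^3),$$

so that

$$(1+h/4)\,\omega=2\pi i+h^2\big(\omega^2/8+(2-i)\omega\big)+O(h^3).$$

It follows that $\operatorname{Re}\omega=(2\pi-\pi^2/2)h^2+O(h^3)$, which is positive for small $h$. Thus there is an absolute $m_0$ such that $g=8/\sqrt{m-1}$ gives a root with $|z_0|>1$ for all $m\ge m_0$.

### A.5 Proof of Theorem 5.11

For $K=1$, take $g=\min\{\gamma L/6,1/3\}$ and choose $\rho$ small enough for (13).

For $K\ge2$, use the same losses with real $\epsilon$. On a quadratic, $K$ local steps multiply the gradient of block $j$ by

$$M_j=\frac1K\sum_{k<K}(I-\eta_l\nabla_{jj}^2\varphi)^k=I-\frac{K-1}2\eta_l\nabla_{jj}^2\varphi+O(g^2).$$

Let $(n_1,n_2)^\top=M_0^{-1}(0,1)^\top$. At $\epsilon=\rho=0$ we have $n_1=\frac{K-1}{2\eta K}g+O(g^2)$. Fix $g\le\gamma L/6$ small enough that, for all small $\epsilon$ and $\rho$, both $M_j$ are close to $I$ and $0<n_1<g$.

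For the cyclic schedule, (12) becomes

$$\binom{a_n-a_{n+1}}{q_n}=gM_0\binom{w_n-\epsilon v_n+\rho a_n}{w_n+v_n},\qquad b_{n+1}=b_n+gM_1(a_{n+1}-b_n+c_n'),$$

where $c_n=-\sum_{j=1}^{\lfloor\tau/B\rfloor}q_{n-j}$ and $c_n'=-\sum_{j=0}^{\lceil\tau/B\rceil-1}q_{n-j}$.

For the random schedule, the expected iterates satisfy the same equations, indexed by rounds, with three changes. The increments of $a$ and $b$ are divided by $B$, the last bracket is $w_n$, and $c_n=-\frac1B\sum_{j=1}^\tau q_{n-j}$.

Transform as in A.4. In both cases $-\det\mathcal M(z)\sim z^2$ as $z\to+\infty$. At $z=1$, remove the factors $M_j$ and $1/B$ by row operations of positive determinant. This leaves

$$\begin{pmatrix}g(\epsilon^2+\rho)&g&g\epsilon s-n_1\\ 0&-g&\iota g\\ g\epsilon&-g&n_2+gs\end{pmatrix}.$$

For the cyclic schedule, $s=\lfloor\tau/B\rfloor$ and $\iota=\mathbf 1\{B\nmid\tau\}$. For the random schedule, $s=\tau/B$ and $\iota=0$. The determinant divided by $-g^2$ equals

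$$\epsilon(n_1-\iota g)+\epsilon^2(n_2-\iota g)+\rho(n_2+gs-\iota g).$$

Since $n_1\ne\iota g$ at $\epsilon=\rho=0$, a small $\epsilon$ of suitable sign, followed by a small $\rho>0$, makes this negative. Hence $\mathcal M(z_0)$ is singular for some $z_0>1$.

The divergence argument of A.4 applies. The right sides still span the first two coordinates. Because $M_0$ is close to $I$, the third row is nonzero, and so is the coefficient of $c_n$ in the equation for $a_{n+1}$. ∎

### A.6 Proof of Theorem 5.4

The lower bounds follow from Theorems 5.6, 5.8 and 5.10. A single client with loss $\frac L2\|\theta\|^2$ shows that $L\gamma^*\le2$ under either schedule.

**Cyclic order with $B\nmid\tau$.** Let $g=13\kappa^{-1/2}+168m/\kappa$ and $\rho=42/\kappa$, so that (13) holds. If $g\le1/3$, then (11) and A.4 show that $\gamma=6g/L$ is unstable. Otherwise $L\gamma^*\le2<6g$. In both cases $L\gamma^*\le6g$.

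For $m\ge m_0$, the oscillatory instance and (11) give $L\gamma^*\le48/\sqrt{m-1}$. For $m<m_0$, use $L\gamma^*\le2$. Together these bounds give $L\gamma^*\le C_0\Gamma$.

**Cyclic order with $B\mid\tau$.** Let $g=\gamma L>1$. Take $f_{1,2}=\frac L2(x\mp1)^2$ on one coordinate of block $0$, started at zero. The clients hold $\pm x$. The update $-q_n$ in sweep $n$ satisfies $q_n+g\sum_{j=1}^mq_{n-j}=-g$, so

$$\hat q(z)=\frac{-gz^{m+1}}{(z-1)\big(z^m+g(z^{m-1}+\dots+1)\big)}.$$

The product of the roots of the second factor has modulus $g>1$. So $\hat q$ has a pole outside the unit disk, and $\gamma$ is unstable.

**Random order.** Use the same losses with $g=\gamma L=1+B/\tau$, and let $p=1/B$. The state reduces to $Z=(x,W_1,\dots,W_\tau)\in\mathbb R^{\tau+1}$. Let $\iota_t$ indicate that block $0$ is selected. Then

$$Z_{t+1}=A_{\iota_t}Z_t-g\iota_tJ,\qquad J=(-1,1,0,\dots,0)^\top,$$

where $A_\iota$ is the map of A.2 with $Q=1$ and $V=\iota gx$. Identity (6) becomes $\mathcal T(\Lambda)=\Lambda+\gamma p(g-1)JJ^\top$.

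Let $r=\Lambda\mathbf 1=(1/L,\gamma p,\dots,\gamma p)^\top$ and $\Lambda'=\Lambda-rr^\top/(\mathbf 1^\top r)$. The matrix $\Lambda'$ is positive semidefinite with range $\mathbf 1^\perp$. Since $A_\iota r=r+\gamma(\iota-p)J$,

$$\mathcal T(\Lambda')=\Lambda'+\gamma p\Big(g-1-\frac{g(1-p)}{1+gp\tau}\Big)JJ^\top\succeq\Lambda'.$$

The vectors $J,A_0J,\dots,A_0^{\tau-1}J$ span $\mathbf 1^\perp$. If $\sum_t\mathbb E\|\Phi_tJ\|^2$ were finite, Lemma B.1 would give $\mathcal T^t(\Lambda')\to0$, contradicting the display. So this sum is infinite.

Put $y_t=\mathbb Ex_t-1$. Since $\iota_t$ is independent of $Z_t$,

$$\operatorname{Cov}Z_{t+1}=\mathcal T(\operatorname{Cov}Z_t)+g^2p(1-p)y_t^2JJ^\top.$$

For $t\ge\tau$, (1) gives $y_t+gp\sum_{j=1}^\tau y_{t-j}=-1$. Hence $\liminf_T\frac1T\sum_{t<T}y_t^2>0$, and

$$\frac1T\sum_{t<2T}\mathbb E\|Z_t\|^2\ge g^2p(1-p)\Big(\frac1T\sum_{t<T}y_t^2\Big)\sum_{t<T}\mathbb E\|\Phi_tJ\|^2\longrightarrow\infty.$$

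Because $|W_j|\le g|x_{t-j}-1|$, the averages of $\mathbb Ex_t^2$ are also unbounded. Thus $L\gamma^*\le1+B/\tau$. ∎

## Appendix B Supporting Lemmas

**Lemma B.1.** *Let $\Phi_t$ be a product of $t$ i.i.d. matrices from a finite set $\{A_b\}$, each having positive probability. The vectors with $\mathcal V(Z):=\sum_{t\ge0}\mathbb E\|\Phi_tZ\|^2<\infty$ form a subspace invariant under every $A_b$. On this subspace, $\mathbb E\|\Phi_tZ\|^2$ decays geometrically.*

*Proof.* The set is a subspace by Minkowski's inequality. Invariance follows from $\mathcal V(Z)=\|Z\|^2+\mathbb E_b\mathcal V(A_bZ)$. On this finite-dimensional subspace $\mathcal V$ is a quadratic form, so $\|Z\|^2\le\mathcal V(Z)\le C\|Z\|^2$ for some $C$. Thus $\mathbb E_b\mathcal V(A_bZ)\le(1-1/C)\mathcal V(Z)$. ∎

**Lemma B.2.** *Let $G$ be $L$-Lipschitz. Suppose that $Z_0,\dots,Z_{B-1}$ satisfy $\sum\|Z_{p'}-Z_p\|^2\le R^2$ for every family of disjoint index intervals $[p,p')$. Then*

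$$\Big\|\sum_bP_b\big(G(Z_b)-G(Z_0)\big)\Big\|\le\ell LR.$$

*Proof.* Let $b(j)=2^j\lfloor b/2^j\rfloor$, so that $b(0)=b$ and $b(\ell)=0$. The vector in question is the sum over $j<\ell$ of

$$E_j=\sum_bP_b\big(G(Z_{b(j)})-G(Z_{b(j+1)})\big).$$

Group the indices $b$ by the value of $b(j)$. Within a group, orthogonal projections are applied to a single gradient difference. Each group therefore contributes to $\|E_j\|^2$ either zero or at most $L^2\|Z_{p+2^j}-Z_p\|^2$, where $2^{j+1}\mid p$. These intervals are disjoint, so $\|E_j\|\le LR$. ∎

**Lemma B.3.** *Let the losses be $L$-smooth and $\mu$-strongly convex, with $\kappa=L/\mu$. Put $\zeta=\|G(X^*)\|$ and $\nu=\sqrt{\kappa/\max\{1,\lambda L\}}$. Then every $Y$ satisfies*

$$\|G(Y)\|\le\zeta+\nu\|\Pi G(Y)\|+2\|\nabla\Psi_\lambda(Y)\|.$$

*Proof.* Both $G(X^\lambda)=-QX^\lambda/\lambda$ and $G(X^*)$ lie in $\operatorname{ran}Q$. Monotonicity of $G$ gives

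$$0\le\langle G(X^\lambda)-G(X^*),X^\lambda-X^*\rangle=-\lambda\langle G(X^\lambda)-G(X^*),G(X^\lambda)\rangle,$$

so $\|G(X^\lambda)\|\le\zeta$.

Let $Z=Y-X^\lambda$, $E=G(Y)-G(X^\lambda)$ and $R=\nabla\Psi_\lambda(Y)=E+QZ/\lambda$. Averaging the strong monotonicity and cocoercivity inequalities gives

$$\frac\mu2\|Z\|^2+\frac{\|E\|^2}{2L}+\frac{\|QZ\|^2}\lambda\le\langle R,Z\rangle\le\|\Pi R\|\|Z\|+\|R\|\|QZ\|.$$

By Young's inequality,

$$\frac{\|E\|^2}L+\frac{\|QZ\|^2}\lambda\le\frac{\|\Pi R\|^2}\mu+\lambda\|R\|^2.$$

If $\lambda L\le1$, this yields $\|E\|\le\sqrt\kappa\,\|\Pi R\|+\|R\|$. Otherwise,

$$\|E\|\le\|R\|+\|QZ\|/\lambda\le2\|R\|+\|\Pi R\|/\sqrt{\mu\lambda}.$$

Since $\Pi R=\Pi G(Y)$, the claim follows in both cases. ∎
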